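\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\step}[1]{\par\medskip\noindent\fbox{#1}\ }

\title{A Short Proof of the Asymptotic Theory for the R-learner\\ with Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_2$-regularized R-learner of Zhang, Kong and Yang estimates the conditional average treatment effect of a continuous treatment. Their main theorem gives an error bound, asymptotic normality and confidence intervals for its B-spline implementation. The Gram matrix of this problem is singular, and their proof tracks the perturbation of its singular subspaces. We give a short proof of the whole theorem that needs no such perturbation theory. It rests on two elementary facts: the treatment contrast lies in the range of both the population and the sample Gram matrix, and a Tikhonov solution is no larger than an exact solution. The same argument removes the lower bounds on the regularization parameter and shows that the eigenvalue assumption of the original theorem follows from positivity.
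\end{abstract}

\section{Introduction}

How the effect of a dose varies across individuals is a central question in causal inference. With covariates $X$, a continuous treatment $T$ and potential outcomes $Y^{(t)}$, this variation is described by the conditional average treatment effect relative to the dose zero,
\[
\tau(x,t)=E\big(Y^{(t)}-Y^{(0)}\mid X=x\big).
\]
For a binary treatment, the R-learner \citep{nie2021} estimates $\tau$ through the residual-on-residual regression of \citet{robinson1988}. \citet{kaddour2021} extend this regression to structured treatments and bound its excess risk when the outcome model lies in the span of a fixed basis. \citet{zhang2022} treat continuous treatments nonparametrically. They show that the R-loss then determines $\tau$ only up to a function of $x$, and they recover $\tau$ by adding a Tikhonov penalty and subtracting the fitted value at $t=0$.

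The main theorem of \citet[Theorem 3, and its general form Theorem 4]{zhang2022} gives the pointwise theory of this estimator with B-splines. Standard theory for series estimators \citep{newey1997,belloni2015,semenova2021} assumes a well-conditioned Gram matrix, whereas here the Gram matrix is singular, and its regularized inverse diverges as the penalty vanishes. Their proof, the only one we know of, compares three singular value decompositions by the Weyl, Davis--Kahan and Eckart--Young theorems. It then splits the leading score into five terms and bounds each against six vectors.

In this article, we prove the theorem without comparing singular subspaces. The regularized inverse enters the estimator only through its action on one vector, the treatment contrast. This vector lies in the range of the Gram matrix, where the regularized inverse is bounded uniformly in the penalty (Proposition~\ref{p:tik}). The error then splits into an oracle score and a single remainder, which Chebyshev's inequality controls. The outside results we need are textbook properties of B-splines, the matrix Bernstein inequality and Lyapunov's central limit theorem. In particular, we do not need the sup-norm stability of spline projections \citep{huang2003}, which the original proof uses, or any lemma of \citet{zhang2022}. Section~\ref{s:learner} describes the estimator and the two facts behind the proof, and \S\ref{s:theory} states the result. The Supplementary Material contains the general error bound and all proofs.

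\subsection{Setup and notation}

We observe $n$ independent copies $(X_i,T_i,Y_i)$ of $(X,T,Y)$, with $X\in[0,1]^d$ and $T\in[0,1]$. Let $\varpi(t\mid x)$ be the conditional density of $T$ given $X$, and put
\begin{gather*}
m(x)=E(Y\mid X=x),\qquad \mu(x,t)=E(Y\mid X=x,T=t),\qquad \varepsilon=Y-\mu(X,T),\\
\tilde\tau(x,t)=\tau(x,t)-E\{\tau(X,T)\mid X=x\}.
\end{gather*}
Every numbered assumption in this article is implied by the hypotheses of \citet[Theorem 4]{zhang2022}.

\begin{assumption}[Identification]\label{a:id}
The observed outcome is $Y=Y^{(T)}$, and the potential outcomes are independent of $T$ given $X$.
\end{assumption}
\begin{assumption}[Positivity]\label{a:pos}
The density of $X$ and the function $\varpi$ are bounded above and away from zero.
\end{assumption}
\begin{assumption}[Noise]\label{a:noise}
The function $E(\varepsilon^2\mid X=x,T=t)$ is bounded above and away from zero.
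\end{assumption}
\begin{assumption}[Smoothness]\label{a:smooth}
For some $p>0$, the derivatives of $\tilde\tau$ of orders $0,\dots,\lfloor p\rfloor$ are bounded, and those of order $\lfloor p\rfloor$ satisfy a H\"older condition with exponent $p-\lfloor p\rfloor$.
\end{assumption}

Assumption~\ref{a:id} gives $\tau(x,t)=\mu(x,t)-\mu(x,0)$. Hence $\tilde\tau=\mu-m$, and
\begin{equation}\label{e:model}
Y-m(X)=\tilde\tau(X,T)+\varepsilon,\qquad E\{\tilde\tau(X,T)\mid X\}=0,\qquad \tau(x,t)=\tilde\tau(x,t)-\tilde\tau(x,0).
\end{equation}

We write $P_n$ for the sample mean and $P$ for the expectation over a new observation with all fitted functions held fixed. Arguments of functions are dropped when clear. The Euclidean and spectral norms are both written $\|\cdot\|$. For a scalar or vector function $g$,
\[
\|g\|_2=(P\|g\|^2)^{1/2},\qquad \|g\|_\infty=\sup\|g\|,\qquad \|g\|_*=\|P(gg^\T)\|^{1/2}=\sup_{\|u\|=1}\|u^\T g\|_2 .
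\]
The relations $u_n\lesssim v_n$ and $u_n\prec v_n$ mean $u_n=O(v_n)$ and $u_n=o(v_n)$, and $\asymp$ means $\lesssim$ in both directions. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite. No constant depends on $n$ or on the tuning parameters $K$ and $\rho$ below.

\section{Continuous-treatment R-learner and its stability}\label{s:learner}

\subsection{The $\ell_2$-regularized sieve estimator}

Let $\psi$ be $\sqrt k$ times the vector of the $k$ B-splines of a fixed order $r\ge p$ on $[0,1]$, where the ratio of the longest to the shortest knot interval stays bounded. Thus $1_k^\T\psi\equiv\sqrt k$, with $1_k$ the vector of ones. The sieve basis has dimension $K=k^{d+1}$ and is given by
\[
\Psi(x,t)=\psi(t)\otimes b(x),\qquad b(x)=\psi(x^{(1)})\otimes\cdots\otimes\psi(x^{(d)}).
\]
Its conditional mean given $X=x$ is $\Gamma(x)=\gamma(x)\otimes b(x)$, where $\gamma(x)=E\{\psi(T)\mid X=x\}$.

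The nuisance functions are cross-fitted \citep{chernozhukov2018}. The sample is divided into a fixed number $J$ of folds, of sizes $\{1+o(1)\}n/J$. At each observation, $\hat m$, $\hat\Gamma$ and $\hat\mu$ denote estimators trained outside its fold. We require that
\begin{equation}\label{e:shape}
\hat\Gamma(x)=\hat\gamma(x)\otimes b(x),\qquad 1_k^\T\hat\gamma\equiv\sqrt k .
\end{equation}
Both options of \citet{zhang2022} have this form. Their first integrates $\psi$ against an estimated conditional density $\hat\varpi$, and their second regresses $\psi(T)$ on $X$ subject to \eqref{e:shape}.

Put $W=\Psi-\Gamma$ and $\hat W=\Psi-\hat\Gamma$. For a penalty $\rho>0$, define
\begin{align*}
Q&=P(\Psi\Psi^\T),& R&=P(WW^\T),& G&=R+\rho Q,\\
\hat Q&=P_n(\Psi\Psi^\T),& \hat R&=P_n(\hat W\hat W^\T),& \hat G&=\hat R+\rho\hat Q .
\end{align*}
Fix a point $(x_0,t_0)$. The $\ell_2$-regularized R-learner at this point is
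\begin{equation}\label{e:est}
\hat\tau(x_0,t_0)=(1+\rho)\,a^\T\hat G^{-1}P_n\{\hat W(Y-\hat m)\},\qquad a=\Psi(x_0,t_0)-\Psi(x_0,0).
\end{equation}

\subsection{The range of the Gram matrix}

Let $\V=1_k^\perp\otimes\RR^{K/k}$, and let $\Pi$ be the orthogonal projection onto $\V$. The complement $\V^\perp=\{1_k\otimes v:v\in\RR^{K/k}\}$ has dimension $K/k$. Its elements represent the splines in $x$ alone, since $(1_k\otimes v)^\T\Psi=\sqrt k\,v^\T b$. The entries of each of $\psi$, $\gamma$ and $\hat\gamma$ sum to $\sqrt k$, so
\begin{equation}\label{e:V}
a\in\V,\qquad W\in\V,\qquad \hat W\in\V .
\end{equation}
Hence $R$ and $\hat R$ both vanish on $\V^\perp$. This null space was identified by \citet[Lemma 4]{zhang2022}. They assume that the smallest positive eigenvalue $\beta_n$ of $R$ is bounded away from zero, and verify this under complete randomization. Positivity already implies it.

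\begin{proposition}\label{p:gram}
Under Assumption~\ref{a:pos}, there are constants $0<c\le C$ such that
\begin{equation}\label{e:gram}
c\Pi\preceq R\preceq C\Pi,\qquad cI\preceq Q\preceq CI .
\end{equation}
\end{proposition}

\subsection{Stability of the Tikhonov inverse}

Although $\|G^{-1}\|$ is of order $1/\rho$, the next proposition shows that $G^{-1}$ is bounded on $\V$.

\begin{proposition}\label{p:tik}
Let $R$ and $Q$ be any symmetric matrices satisfying \eqref{e:gram}. For all $\rho>0$, $u\in\V$ and $v\in\RR^K$,
\[
\big\|(R+\rho Q)^{-1}(u+\rho v)\big\|\le C^{1/2}c^{-3/2}\|u\|+c^{-1}\|v\| .
\]
\end{proposition}

The proof is the classical comparison of a Tikhonov solution with an exact solution \citep[Ch.~5]{engl1996}. The point here is that, by \eqref{e:V}, both the contrast $a$ and every perturbation $(G-\hat G)y=(R-\hat R)y+\rho(Q-\hat Q)y$ have the form $u+\rho v$. No factor $1/\rho$ therefore arises. In the language of linear models, $a$ defines an estimable function; see \citet{pukelsheim1977} for a related connection between generalized inverses and ridge estimates.

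\section{Theoretical properties}\label{s:theory}

Let $\phi^*=Q^{-1}P(\Psi\tilde\tau)$ be the least squares coefficient of $\tilde\tau$, and put
\[
\Delta=\hat\Gamma-\Gamma,\qquad \alpha_n=K^{-p/(d+1)},\qquad \delta_n=\sqrt{K\log n/n}.
\]

\begin{assumption}[Tuning parameters]\label{a:tune}
As $n\to\infty$, we have $K\to\infty$, $\delta_n\to0$ and $0<\rho\lesssim1$.
\end{assumption}
\begin{assumption}[Nuisance functions]\label{a:nuis}
There are sequences $r_m,r_\gamma,r_\gamma'\lesssim1$, with $r_\gamma^2\lesssim\delta_n$, such that in each fold
\[
\|\hat m-m\|_2=o_P(r_m),\qquad \|\Delta\|_*=o_P(r_\gamma),\qquad \|\Delta\|_\infty=o_P(\sqrt K r_\gamma'),
\]
and $\|\hat m-m\|_\infty+\|\Delta^\T\phi^*\|_\infty=o_P(1)$.
\end{assumption}

As in \citet{zhang2022}, the two rates for $\Delta$ follow from a rate for $\hat\varpi$.

\begin{proposition}\label{p:gps}
Suppose that Assumption~\ref{a:pos} holds, that $\hat\gamma(x)=\int\psi(t)\hat\varpi(t\mid x)\,dt$, and that $\sup_x\int\{\hat\varpi(t\mid x)-\varpi(t\mid x)\}^2dt=o_P(r_\varpi^2)$. Then $\|\Delta\|_*=o_P(r_\varpi)$ and $\|\Delta\|_\infty=o_P(\sqrt K r_\varpi)$.
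\end{proposition}

The variance of \citet{zhang2022} and its estimator involve truncated inverses. If a positive definite matrix $M$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ with orthonormal eigenvectors $u_l$, let $M^-=\sum_{l\le K-K/k}\lambda_l^{-1}u_lu_l^\T$. Put $z=G^-a$ and $\hat z=\hat G^-a$. In view of \eqref{e:V}, their two quantities are
\begin{equation}\label{e:sigma}
\tilde\sigma^2=P\big\{(\varepsilon W^\T z)^2\big\},\qquad
\hat\sigma^2=\frac1J\sum_{j=1}^JP_{n,j}\big\{(Y-\hat\mu)^2(\hat W^\T\hat z)^2\big\},
\end{equation}
where $P_{n,j}$ is the mean over the $j$th fold.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:id}--\ref{a:nuis} hold, with $r_m,r_\gamma\lesssim n^{-1/4}$ and $K^2\log n\prec n$.
\begin{itemize}
\item (Consistency). The error $\hat\tau(x_0,t_0)-\tau(x_0,t_0)$ is $\OP(\sqrt{K/n}+\sqrt K\alpha_n)$. In particular, if $p>d+1$ and $K\asymp n^{(d+1)/(2p)}$, then
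\[
|\hat\tau(x_0,t_0)-\tau(x_0,t_0)|=\OP\big(n^{-1/2+(d+1)/(4p)}\big).
\]
\item (Limiting distribution). Let $t_0\ne0$, and let $E(|\varepsilon|^{2+c_0}\mid X=x,T=t)$ be bounded for some $c_0>0$. If $n^{(d+1)/(2p)}\prec K$ and $\rho\to0$, then
\[
\sqrt n\,\tilde\sigma^{-1}\{\hat\tau(x_0,t_0)-\tau(x_0,t_0)\}\leadsto\mathcal N(0,1).
\]
\item (Confidence interval). If in addition $\rho\prec K^{-1/2}$ and $\|\hat\mu-\mu\|_\infty=o_P(1)$ in each fold, then
\[
\sqrt n\,\hat\sigma^{-1}\{\hat\tau(x_0,t_0)-\tau(x_0,t_0)\}\leadsto\mathcal N(0,1).
\]
\end{itemize}
\end{theorem}

Theorem~\ref{t:main} contains the three corresponding statements of \citet[Theorem 4]{zhang2022} and, by Proposition~\ref{p:gps}, their special case, Theorem 3. To see this, note that they assume $p>d+1$ and take $K\asymp n^\omega$, with $\omega=(d+1)/(2p)$ for consistency and $(d+1)/(2p)<\omega<1/2$ for inference. In both cases $K^2\log n\prec n$, which is equivalent to $\delta_n\prec K^{-1/2}$. For inference they also take $\rho\prec\delta_n$, for instance $\rho\asymp n^{-1/2}$, so $\rho\prec K^{-1/2}$. The restriction $t_0\ne0$ is implicit in their statement, because $\hat\tau$, $\tau$ and both variances vanish at $t_0=0$. The remaining assertion of their Theorem 4 is an error bound for general $K$ and general nuisance rates, which Theorem~\ref{t:gen} in \S\ref{s:gen} provides.

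Our statements are stronger than the original ones in two respects. We make no assumption on $\beta_n$, and $\rho$ may vanish arbitrarily fast, whereas their consistency result requires $K\log n/n\prec\rho$. The proof also treats the cross-fitted estimator itself, without replacing cross-fitting by an independent training sample.

Apart from Propositions~\ref{p:gram} and~\ref{p:tik} and the treatment of the truncated inverses, the proof of Theorem~\ref{t:main} follows the familiar route for series estimators \citep{newey1997,belloni2015} with orthogonal scores \citep{chernozhukov2018,semenova2021}.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{\Large Supplementary material}

Section~\ref{s:gen} states the general error bound, and \S\ref{s:proofs} proves all the results.

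\section{General upper bound}\label{s:gen}

The contribution of the nuisance functions is measured by
\[
q_n=r_\gamma(r_m+r_\gamma)+(r_m+r_\gamma+r_\gamma')\,\delta_n\sqrt{K/n}.
\]

\begin{theorem}\label{t:gen}
Under Assumptions~\ref{a:id}--\ref{a:nuis},
\[
|\hat\tau(x_0,t_0)-\tau(x_0,t_0)|=\sqrt K\,\big\{\OP(n^{-1/2}+\alpha_n)+o_P(q_n)\big\}.
\]
\end{theorem}

For comparison, the general bound of \citet[Theorem 4]{zhang2022} reads
\begin{align*}
&\OP\big\{(n^{-1/2}+\alpha_n)(\zeta_n+\zeta_n')\big\}\\
&\qquad+o_P\big\{n^{-1/2}\zeta_n+r_\gamma(r_m+r_\gamma)(\zeta_n+\zeta_n')+(r_m+r_\gamma+r_\gamma')\sqrt{K/n}\,\zeta_n'\big\},
\end{align*}
where $\zeta_n=\|a\|(\beta_n^{-1}+\rho\beta_n^{-2})$ and $\zeta_n'=\|a\|\beta_n^{-2}(\delta_n+\delta_n^2/\rho)$. If $t_0=0$, the error is zero. Otherwise $\|a\|\asymp\sqrt K$ by \eqref{e:a} below, and $\beta_n\asymp1$ by Proposition~\ref{p:gram}. Theorem~\ref{t:gen} is therefore their bound with the term $\delta_n^2/\rho$ deleted.

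Theorem~\ref{t:gen} needs one step beyond those for Theorem~\ref{t:main}, to handle the term $P_n(\Gamma\tilde\tau)$ when $K$ is large. \citet{zhang2022} bound this term by analogy with the noise term. The argument for the noise conditions on the $(X_i,T_i)$, which does not centre $\tilde\tau(X_i,T_i)$, so we give a separate one. It uses the exponential weights of \citet{combes1973}. The decay of inverses of band matrices that it expresses is well known for splines \citep{demko1977} and in series estimation \citep{chen2015,cattaneo2020}; Proposition~\ref{p:tik} makes the decay uniform in $\rho$.

\section{Proofs of the propositions and theorems}\label{s:proofs}

\subsection{Preliminaries}

We assume from now on that $t_0\ne0$, and abbreviate ``with probability tending to one'' to wpa1.

\medskip\noindent\textbf{B-splines:}
We use three standard facts. For the first two see \citet[Ch.~5]{devore1993}, and for the third see \citet[Ch.~12]{schumaker2007}.
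\begin{itemize}
\item[(B1)] The entries of $\psi$ are nonnegative, sum to $\sqrt k$, and are supported on intervals of length $O(1/k)$. At any point, the nonzero entries are among $r$ consecutive ones.
\item[(B2)] The eigenvalues of $\int\psi\psi^\T$ are bounded above and away from zero. The same then holds for its Kronecker powers $\int bb^\T$ and $\int\Psi\Psi^\T$.
\item[(B3)] Under Assumption~\ref{a:smooth}, some $\phi^\circ\in\RR^K$ satisfies $\|\tilde\tau-\Psi^\T\phi^\circ\|_\infty\lesssim k^{-p}=\alpha_n$.
\end{itemize}
By (B1), $k/r\le\|\psi(t)\|^2\le k$ for all $t$, and $\psi(t_0)$ is orthogonal to $\psi(0)$ for large $k$. Hence
\begin{equation}\label{e:a}
\|\Gamma\|_\infty\le\|\Psi\|_\infty\le\sqrt K,\qquad \|a\|\asymp\sqrt K .
\end{equation}

\noindent\textbf{Sample means:}
Let $f$ and $g$ be functions with values in $\RR^K$, possibly involving the fitted nuisance functions. The mean $P_n$ is a convex combination of the $J$ fold means. Given the other folds, each fold mean averages $\asymp n$ independent and identically distributed terms. We apply moment inequalities fold by fold under this conditioning, and read each norm of a fitted function, or of its $P$-mean, as a maximum over the folds. For nonrandom $u$, Chebyshev's inequality gives
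\begin{equation}\label{e:cheb}
|u^\T P_ng|\le\|u\|\big\{\|Pg\|+\OP(n^{-1/2})\|g\|_*\big\},\qquad
\|P_ng\|\le\|Pg\|+\OP(n^{-1/2})\|g\|_2 .
\end{equation}

Let $\bar M$ be the mean of $N$ independent copies of a $K\times K$ matrix $M$ with $\|M\|\le L$ and $\|E(MM^\T)\|,\|E(M^\T M)\|\le L'$. The matrix Bernstein inequality \citep[Corollary 6.2.1]{tropp2015} states that
\[
E\|\bar M-EM\|\lesssim\sqrt{L'\log(2K)/N}+L\log(2K)/N .
\]
Put $\kappa(g)=\|g\|_*+\|g\|_\infty/\sqrt K$. For $M=fg^\T$ we have $MM^\T=\|g\|^2ff^\T$ and $M^\T M=\|f\|^2gg^\T$, so we may take $L=K\kappa(f)\kappa(g)$ and $L'=K\kappa(f)^2\kappa(g)^2$. As $\delta_n\to0$, this yields
\begin{equation}\label{e:bern}
\big\|P_n\{fg^\T-P(fg^\T)\}\big\|=\OP(\delta_n)\,\kappa(f)\kappa(g).
\end{equation}

\subsection{Proofs of Propositions \ref{p:gram}--\ref{p:gps}}

\begin{proof}[Proof of Proposition~\ref{p:gram}]
The density of $(X,T)$ is bounded above and away from zero, so (B2) gives the bounds on $Q$. Since $E(W\mid X)=0$, we have $Q=R+P(\Gamma\Gamma^\T)$, and so $R=\Pi R\Pi\preceq C\Pi$.

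For the lower bound, let $u\in\V$. The function $\int u^\T\Psi(x,t)\,dt$ is a spline in $x$ alone, so it equals $v^\T\Psi$ for some $v\in\V^\perp$. For each $x$, it is the constant closest to $u^\T\Psi(x,\cdot)$ in $L^2[0,1]$. Therefore, by (B2),
\[
u^\T Ru\gtrsim\iint\{u^\T\Psi(x,t)-u^\T\Gamma(x)\}^2\,dt\,dx\ge\iint\{(u-v)^\T\Psi(x,t)\}^2\,dt\,dx\gtrsim\|u-v\|^2\ge\|u\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:tik}]
Since $R+\rho Q\succeq c\rho I$, the term $\rho v$ contributes at most $\|v\|/c$. By \eqref{e:gram}, $u=Ry_0$ for some $y_0$ with $\|y_0\|\le\|u\|/c$. The vector $y=(R+\rho Q)^{-1}u$ minimizes $(y-y_0)^\T R(y-y_0)+\rho\,y^\T Qy$. Comparing with the value at $y_0$ gives
\[
c\|y\|^2\le y^\T Qy\le y_0^\T Qy_0\le C\|u\|^2/c^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gps}]
We have $\Delta(x)=\int\Psi(x,t)\{\hat\varpi(t\mid x)-\varpi(t\mid x)\}\,dt$. By the Cauchy--Schwarz inequality, $\{u^\T\Delta(x)\}^2\le o_P(r_\varpi^2)\int\{u^\T\Psi(x,t)\}^2dt$, uniformly in $x$ and in unit vectors $u$. The last integral is at most $K$ by \eqref{e:a}, and its mean over $X$ is bounded by (B2).
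\end{proof}

\subsection{Technical lemmas}

Both lemmas hold under Assumptions~\ref{a:id}--\ref{a:nuis}. From $Q=R+P(\Gamma\Gamma^\T)$, \eqref{e:a} and Assumption~\ref{a:nuis},
\begin{equation}\label{e:kappa}
\kappa(\Psi)+\kappa(\Gamma)+\kappa(W)\lesssim1,\qquad \kappa(\Delta)=o_P(r_\gamma+r_\gamma'),\qquad \kappa(\hat W)=\OP(1).
\end{equation}
Let $\bar R=P_n(WW^\T)$ and $\bar G=\bar R+\rho\hat Q$ be the sample matrices built with the true $\Gamma$, and put
\[
w=G^{-1}a,\qquad \bar w=\bar G^{-1}a,\qquad \hat w=\hat G^{-1}a .
\]

\begin{lemma}\label{l:w}
We have $\|\hat R-R\|=\OP(\delta_n)$. Wpa1, the pairs $(\bar R,\hat Q)$ and $(\hat R,\hat Q)$ satisfy \eqref{e:gram} with constants $c/2$ and $2C$, and $\|w\|+\|\bar w\|+\|\hat w\|\lesssim\sqrt K$. Moreover,
\[
\|\hat w-w\|=\sqrt K\,\OP(\delta_n),\qquad \|\hat w-\bar w\|=\sqrt K\,o_P\{r_\gamma^2+\delta_n(r_\gamma+r_\gamma')\}.
\]
\end{lemma}

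\begin{proof}
Since $\hat R-\bar R=P_n(\Delta\Delta^\T-W\Delta^\T-\Delta W^\T)$ and $P(W\Delta^\T)=0$, the bounds \eqref{e:bern} and \eqref{e:kappa} give
\[
\|\hat Q-Q\|+\|\bar R-R\|=\OP(\delta_n),\qquad \|\hat R-\bar R\|=o_P\{r_\gamma^2+\delta_n(r_\gamma+r_\gamma')\}=o_P(\delta_n).
\]
Both $\bar R$ and $\hat R$ vanish on $\V^\perp$, so the two pairs inherit \eqref{e:gram} wpa1. The remaining claims follow from Proposition~\ref{p:tik}, applied to $a\in\V$ and to the identities
\[
\hat w-w=\hat G^{-1}\{(R-\hat R)w+\rho(Q-\hat Q)w\},\qquad \hat w-\bar w=\hat G^{-1}(\bar R-\hat R)\bar w.\qedhere
\]
\end{proof}

Define the oracle score
\[
s_0=(1+\rho)W\varepsilon-\rho\,\Gamma\tilde\tau .
\]
It has mean zero by \eqref{e:model}. Because $\tilde\tau$ and $E(\varepsilon^2\mid X,T)$ are bounded, $\|s_0\|_*\lesssim1$ and $\|s_0\|_2\lesssim\sqrt K$. Hence \eqref{e:cheb} gives
\begin{equation}\label{e:s0}
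w^\T P_ns_0=\OP(\sqrt{K/n}),\qquad \|P_ns_0\|=\OP(\sqrt{K/n}).
\end{equation}

\begin{lemma}\label{l:lin}
We have $\hat\tau(x_0,t_0)-\tau(x_0,t_0)=\hat w^\T P_ns_0+\sqrt K\,\{\OP(\alpha_n)+o_P(n^{-1/2}+q_n)\}$.
\end{lemma}

\begin{proof}
Let $e=\tilde\tau-\Psi^\T\phi^*$. Since $\Psi^\T\phi^*$ is the $L^2(P)$ projection of $\tilde\tau$, fact (B3) and $Q\succeq cI$ give $\|\phi^*\|\lesssim1$, $\|e\|_2\lesssim\alpha_n$ and $\|\phi^*-\phi^\circ\|\lesssim\alpha_n$. By (B3) and \eqref{e:a}, the last bound implies $\|e\|_\infty\lesssim\sqrt K\alpha_n$.

By \eqref{e:model}, $\tau(x_0,t_0)$ differs from $a^\T\phi^*=\hat w^\T\hat G\phi^*$ by at most $2\|e\|_\infty$. Subtracting from \eqref{e:est},
\begin{equation}\label{e:err}
\hat\tau(x_0,t_0)-\tau(x_0,t_0)=\hat w^\T P_n\Big[\hat W\big\{(1+\rho)(Y-\hat m)-\hat W^\T\phi^*\big\}-\rho\Psi\Psi^\T\phi^*\Big]+O(\sqrt K\alpha_n).
\end{equation}
The expression in braces equals $\eta+h+e$, where
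\[
\eta=(1+\rho)\varepsilon+\rho\tilde\tau,\qquad h=(1+\rho)(m-\hat m)+\hat\Gamma^\T\phi^* .
\]
Since $\hat W=W-\Delta$, $\Psi^\T\phi^*=\tilde\tau-e$ and $W\eta-\rho\Psi\tilde\tau=s_0$, the square bracket in \eqref{e:err} equals $s_0+s_1$, with
\[
s_1=\hat Wh-\Delta\eta+(\hat W+\rho\Psi)e .
\]

It remains to bound $\hat w^\T P_ns_1$. We have $E(\eta\mid X)=0$ and $E(\eta^2\mid X)\lesssim1$, so $P(\Delta\eta)=0$, $\|\Delta\eta\|_*\lesssim\|\Delta\|_*$ and $\|\Delta\eta\|_2\lesssim\|\Delta\|_\infty$. The function $h$ depends on $x$ alone, so $P(\hat Wh)=-P(\Delta h)$. Also $\hat\Gamma^\T\phi^*=\Delta^\T\phi^*-E(e\mid X)$ by \eqref{e:model}, so Assumption~\ref{a:nuis} gives
\[
\|h\|_2=o_P(r_m+r_\gamma)+O(\alpha_n),\qquad \|h\|_\infty=o_P(1)+O(\sqrt K\alpha_n).
\]
For a vector function $g$ and a scalar function $f$,
\[
\|P(gf)\|\le\|g\|_*\|f\|_2,\qquad \|gf\|_*\le\|g\|_*\|f\|_\infty,\qquad \|gf\|_2\le\|g\|_\infty\|f\|_2 .
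\]
Applying these in turn, and using \eqref{e:kappa}, we obtain wpa1
\begin{align*}
\|Ps_1\|&\lesssim\|\Delta\|_*\|h\|_2+\|e\|_2=o_P\{r_\gamma(r_m+r_\gamma)\}+\OP(\alpha_n),\\
\|s_1\|_*&\lesssim\|h\|_\infty+\|\Delta\|_*+\|e\|_\infty=o_P(1)+O(\sqrt K\alpha_n),\\
\|s_1\|_2&\lesssim\sqrt K\|h\|_2+\|\Delta\|_\infty+\sqrt K\|e\|_2=\sqrt K\,\{o_P(r_m+r_\gamma+r_\gamma')+O(\alpha_n)\}.
\end{align*}
Finally, by \eqref{e:cheb} and Lemma~\ref{l:w},
\[
|\hat w^\T P_ns_1|\le|w^\T P_ns_1|+\|\hat w-w\|\,\|P_ns_1\|
=\OP(\sqrt K)\Big(\|Ps_1\|+\frac{\|s_1\|_*}{\sqrt n}+\frac{\delta_n\|s_1\|_2}{\sqrt n}\Big).
\]
Since $K\prec n$, the right-hand side is $\sqrt K\,\{\OP(\alpha_n)+o_P(n^{-1/2}+q_n)\}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\step{Consistency}
The hypotheses give $\sqrt K\delta_n\to0$ and $q_n\lesssim n^{-1/2}$. By Lemma~\ref{l:w} and \eqref{e:s0}, $\|\hat w-w\|\,\|P_ns_0\|=o_P(\sqrt{K/n})$. Lemma~\ref{l:lin} thus becomes
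\begin{equation}\label{e:lin}
\hat\tau(x_0,t_0)-\tau(x_0,t_0)=w^\T P_ns_0+\OP(\sqrt K\alpha_n)+o_P(\sqrt{K/n}),
\end{equation}
and \eqref{e:s0} gives the rate. If $K\asymp n^{(d+1)/(2p)}$, then $\alpha_n\asymp n^{-1/2}$ and $\sqrt{K/n}\asymp n^{-1/2+(d+1)/(4p)}$.

\step{Truncated inverses}
We show that $w$, $z$ and $\hat z$ all nearly solve $Ry=a$. On the $K/k$-dimensional space $\V^\perp$, we have $u^\T Gu=\rho\,u^\T Qu\le C\rho\|u\|^2$. By the min-max principle, the $K/k$ eigenvalues of $G$ discarded in $G^-$ are therefore at most $C\rho$. The vector $z$ is the orthogonal projection of $w$ onto the span of the retained eigenvectors. Hence
\[
\|z\|\le\|w\|\lesssim\sqrt K,\qquad \|a-Rz\|=\|G(w-z)+\rho Qz\|\lesssim\rho\sqrt K .
\]
The same argument for $\hat G$ gives $\|\hat z\|\lesssim\sqrt K$ and $\|a-\hat R\hat z\|\lesssim\rho\sqrt K$ wpa1, so $\|a-R\hat z\|=\sqrt K\,\OP(\rho+\delta_n)$. Also $\|a-Rw\|=\rho\|Qw\|\lesssim\rho\sqrt K$. Now $\|Ry\|\asymp\|\Pi y\|$ for all $y$ by Proposition~\ref{p:gram}, and $\|a\|\asymp\sqrt K$. When $\rho\to0$, it follows that
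\begin{equation}\label{e:z}
\|\Pi z\|\asymp\sqrt K,\qquad \|\Pi(w-z)\|\lesssim\rho\sqrt K,\qquad \|\Pi(\hat z-z)\|=\sqrt K\,\OP(\rho+\delta_n).
\end{equation}

\step{Limiting distribution}
By Assumption~\ref{a:noise} and \eqref{e:z}, $\tilde\sigma^2\asymp z^\T Rz\asymp K$. Let $\xi=\varepsilon W^\T z/\tilde\sigma$, which has mean zero and variance one. As $W\in\V$,
\[
w^\T s_0-\tilde\sigma\xi=\varepsilon W^\T\Pi(w-z)+\rho\,w^\T(W\varepsilon-\Gamma\tilde\tau).
\]
This variable has mean zero and standard deviation $O(\rho\sqrt K)=o(\tilde\sigma)$. Moreover, $\sqrt n\alpha_n\to0$ because $n^{(d+1)/(2p)}\prec K$. So \eqref{e:lin} gives
\[
\sqrt n\,\tilde\sigma^{-1}\{\hat\tau(x_0,t_0)-\tau(x_0,t_0)\}=\sqrt n\,P_n\xi+o_P(1).
\]
We may assume $c_0\le2$. Since $|W^\T z|/\tilde\sigma\lesssim\sqrt K$, the moment condition yields
\[
\ell_n:=n^{-c_0/2}E|\xi|^{2+c_0}\lesssim(K/n)^{c_0/2}\,z^\T Rz/\tilde\sigma^2\to0 .
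\]
This is Lyapunov's condition, so $\sqrt n\,P_n\xi\leadsto\mathcal N(0,1)$.

\step{Confidence interval}
It suffices to show that $\hat\sigma/\tilde\sigma\to1$ in probability. Write $\|f\|_n=(P_nf^2)^{1/2}$. The mean of $P_n\{\xi^21(\xi^2>n)\}$ and the variance of $P_n\{\xi^21(\xi^2\le n)\}$ are both at most $\ell_n$. Hence $\|\xi\|_n\to1$ in probability.

The folds have asymptotically equal sizes, so $\hat\sigma=\{1+o(1)\}\|(Y-\hat\mu)\hat W^\T\hat z\|_n$. As $\hat W\in\V$,
\[
(Y-\hat\mu)\hat W^\T\hat z-\tilde\sigma\xi=(Y-\hat\mu)\hat W^\T\Pi(\hat z-z)+(\mu-\hat\mu)\hat W^\T z-\varepsilon\Delta^\T z .
\]
In the norm $\|\cdot\|_n$, the three terms on the right are at most
\[
\|Y-\hat\mu\|_n\|\hat W\|_\infty\|\Pi(\hat z-z)\|,\qquad \|\hat\mu-\mu\|_\infty(z^\T\hat Rz)^{1/2},\qquad \OP(1)\|\Delta\|_*\|z\|,
\]
the last by Markov's inequality in each fold. Since $\|Y-\hat\mu\|_n=\OP(1)$, the first bound is $\OP\{K(\rho+\delta_n)\}$ by \eqref{e:kappa} and \eqref{e:z}. This is $o_P(\sqrt K)$, because $\sqrt K(\rho+\delta_n)\to0$. The other two bounds are $o_P(\sqrt K)$, because $\|z\|\lesssim\sqrt K$ and $\|\hat R\|=\OP(1)$. The triangle inequality and $\tilde\sigma\asymp\sqrt K$ now give $\hat\sigma/\tilde\sigma=\|\xi\|_n+o_P(1)=1+o_P(1)$. \qed

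\subsection{Proof of Theorem \ref{t:gen}}

By Lemma~\ref{l:w} and \eqref{e:s0}, $\|\hat w-\bar w\|\,\|P_ns_0\|=\sqrt K\,o_P(q_n)$. By Lemma~\ref{l:lin}, it therefore suffices to show that $\bar w^\T P_n(W\varepsilon)$ and $\bar w^\T P_n(\Gamma\tilde\tau)$ are both $\OP(\sqrt{K/n})$. We work on the event that $(\bar R,\hat Q)$ satisfies \eqref{e:gram} with constants $c/2$ and $2C$. This event and the vector $\bar w$ depend only on the $(X_i,T_i)$.

\step{Bound on $\bar w^\T P_n(W\varepsilon)$}
Given the $(X_i,T_i)$, this term has mean zero and variance $\lesssim\bar w^\T\bar R\bar w/n\lesssim K/n$.

\step{Bound on $\bar w^\T P_n(\Gamma\tilde\tau)$}
Index the entries of $b$ by $\nu\in\{1,\dots,k\}^d$, write $|\cdot|$ for the maximum norm of an index, and choose $\nu_0$ with $b_{\nu_0}(x_0)\ne0$. For $\theta\in(0,1]$, let
\[
D=I_k\otimes\mathrm{diag}_\nu\{\exp(\theta|\nu-\nu_0|)\}.
\]
Then $D$ maps $\V$ into itself, and $\|Da\|\lesssim\sqrt K$ by (B1).

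Let $M$ be $\bar R$ or $\hat Q$, viewed as an array of $k\times k$ blocks $M_{\nu\nu'}$. The vectors $W$ and $\Psi$ both have $b(X)$ as a Kronecker factor, so (B1) gives $M_{\nu\nu'}=0$ when $|\nu-\nu'|>r$. Conjugation by $D$ multiplies each remaining block by a number between $\exp(-r\theta)$ and $\exp(r\theta)$. Each block has norm at most $\|M\|$, and each block row or column has at most $(2r+1)^d$ nonzero blocks. Hence
\[
\|M-DMD^{-1}\|\le(2r+1)^d\{\exp(r\theta)-1\}\|M\|\lesssim\theta .
\]
The vector $y=D\bar w$ solves $D\bar GD^{-1}y=Da$, that is,
\[
\bar Gy=\big\{Da+(\bar R-D\bar RD^{-1})y\big\}+\rho\,(\hat Q-D\hat QD^{-1})y .
\]
The vector in braces lies in $\V$, so Proposition~\ref{p:tik} gives $\|y\|\lesssim\sqrt K+\theta\|y\|$, with a constant free of $\theta$. Fixing $\theta$ small enough, we conclude that $\|D\bar w\|\lesssim\sqrt K$.

Next, $\|\gamma\|_\infty\lesssim1$, because $\{u^\T\gamma(x)\}^2\le\int\{u^\T\psi(t)\}^2\varpi(t\mid x)\,dt\lesssim\|u\|^2$ by (B2). Similarly, $Pb_\nu^2\lesssim1$. Since $\tilde\tau$ is bounded and $P(\Gamma\tilde\tau)=0$,
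\[
E\|D^{-1}P_n(\Gamma\tilde\tau)\|^2\lesssim\frac1n\sum_\nu\exp(-2\theta|\nu-\nu_0|)\,P(\|\gamma\|^2b_\nu^2)\lesssim\frac1n .
\]
Therefore $|\bar w^\T P_n(\Gamma\tilde\tau)|\le\|D\bar w\|\,\|D^{-1}P_n(\Gamma\tilde\tau)\|=\OP(\sqrt{K/n})$. \qed

\end{document}
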